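# Attainable error counts in monotone boolean regression

Claude

*Autonomous unpublished manuscript*

The smallest and largest numbers of errors that a monotone boolean function can make on a data set are found by minimum cut computations. We ask which numbers in between occur. Suppose that there are $n$ distinct observed points, and that at each of them the counts of the two outcomes differ by at most $W$. We show that every attainable error count is itself a minimum or a maximum. It is taken over the monotone functions that have $O(W\log 2W)$ prescribed values and may vary only within an interval of a fixed ordering of the points. Consequently all attainable counts can be listed, with a function for each, in time $n^{O(W\log 2W)}$. Equivalently, for fixed $W$ one can find in polynomial time an ideal of exactly a given weight, if there is one, in any partially ordered set with integer weights between $-W$ and $W$. Under the exponential time hypothesis, the exponent is optimal up to the logarithmic factor.

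## 1. Introduction

In the boolean regression model of Boros, Hammer and Hooker [2], the likelihood of a function $f$ depends on $f$ only through the number $e(f)$ of the $N$ observations that it gets wrong. Those authors single out three fits:

- $\hat f_1$ minimizes $e(f)$;
- $\hat f_2$ maximizes $e(f)$;
- $\hat f_3$ maximizes $e(f)$ subject to $e(f)/N\le\rho$.

For monotone functions the first two are minimum cut problems. They remark that the third may be hard to compute, and they arrange their analysis so as to avoid it.

Behind $\hat f_3$ lies a more basic question. Which values does $e(f)$ take as $f$ ranges over the monotone functions, and how can a function with a given value be found?

### 1.1. AN EXAMPLE

If every point is observed once, the answer is simple. One can pass from $\hat f_1$ to $\hat f_2$ through monotone functions, changing one value at a time, and so every intermediate count occurs. This argument fails as soon as points may be observed twice.

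**Table 1.** Eight observations at five points.

| $x_1$ | $x_2$ | $x_3$ | No. with $y=0$ | No. with $y=1$ |
|---|---|---|---|---|
| 0 | 0 | 0 | 1 | 0 |
| 1 | 0 | 0 | 2 | 0 |
| 0 | 1 | 0 | 0 | 2 |
| 1 | 1 | 0 | 0 | 2 |
| 1 | 1 | 1 | 0 | 1 |

In table 1, $\hat f_1(x)=x_2$ makes no errors and $\hat f_2(x)=0$ makes five. The monotone functions strictly between them make two and four errors. No monotone function makes exactly one error. Three errors are made only by the constant 1, which does not lie between $\hat f_1$ and $\hat f_2$. Thus the attainable counts can have gaps, and a path from the best fit to the worst can miss some of them.

We will show that the counts can nevertheless be computed in polynomial time whenever the number of observations per point is bounded by a constant. No restriction is placed on the number of attributes or on the order among the points.

### 1.2. RELATION TO EARLIER WORK

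Our problem is a subset sum problem with precedence constraints and weights of both signs. With unrestricted weights, such problems are strongly NP-hard [9], and algorithms are known for special classes of precedence graphs [7, 8, 9].

For arbitrary orders, earlier methods reach targets near the ends of the range. The $k$th smallest value of a cut, or of a submodular function, can be found in polynomial time for fixed $k$ [11, 15]. For positive weights and target $k$, Künnemann and Marx [10] give an algorithm with running time $\phi(k)n^{O(\sqrt k)}$. We bound the individual weights instead, and allow any target.

The problem is also an integer program whose matrix is the transpose of a network matrix with one equation added. Aprile et al. [1] solve such programs in polynomial time when all subdeterminants are bounded. Bounded weights do not imply this, since a chain of $n$ unit weights already produces a subdeterminant of absolute value $n$. For matroid bases, the exact-weight problem is fixed-parameter tractable in the largest weight [5]. We will see that the analogous statement for our problem would contradict the exponential time hypothesis.

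One step of our proof concerns weights modulo $m$. It builds on Goemans and Ramakrishnan [6] and on Nägele, Sudakov and Zenklusen [12], who turn parity and congruence constraints into unconstrained problems by fixing a few elements. The results of [12] require $m$ to be a prime power, and the method has known obstructions for other moduli [3]. We need every modulus up to $W$, and so we prove the required statement directly.

### 1.3. OUTLINE OF THE PAPER

In section 2, we restate the problem in terms of ideals and formulate the main theorem. We also introduce the blocking number, which is the number of elements needed to meet all ideals of positive weight.

In section 3, we show that a large blocking number forces an ideal whose weight is a positive multiple of $m$. In section 4, we deduce that two partially ordered sets with bounded weights and large blocking numbers have ideals of the same nonzero weight.

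Section 5 uses this as an exchange step. If the lexicographically largest solution had many ways to grow and many ways to shrink, it could be improved. The main theorem follows. Section 6 gives the lower bound.

## 2. Basic concepts

### 2.1. FITS AS IDEALS

Let $X$ be the set of observed points, with a partial order, and let $n=|X|\ge 2$. As in [2], $t^0(x)$ and $t^1(x)$ count the observations at $x$ with outcomes 0 and 1.

A subset of a partially ordered set (poset) is an *ideal* if it is closed downward, and a *filter* if it is closed upward. We write ${\downarrow}A$ and ${\uparrow}A$ for the ideal and the filter generated by $A$. A function $f$ on $X$ is monotone exactly when $I=f^{-1}(0)$ is an ideal, and then

$$e(f)=\sum_{x\in X}t^0(x)+w(I),\qquad w(x)=t^1(x)-t^0(x). \tag{1}$$

Here $w(I)$ is the sum of $w(x)$ over $I$. If no point is observed more than $W$ times, then $|w(x)|\le W$. We therefore study the weights of ideals in a finite poset $P$ with integer weights, which we call a *weighted poset*.

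Throughout, $W$ is a positive integer and

$$d=\lfloor 14W\log_2(2W)\rfloor .$$

### 2.2. WINDOWS

List the elements of $P$ as $v_1,\dots,v_n$ so that every $L_t=\{v_1,\dots,v_t\}$ is an ideal. Any such listing will do. For $A,B\subseteq P$, define the ideal

$$L_t(A,B)=(L_t\setminus{\uparrow}B)\cup{\downarrow}A .$$

For $0\le s\le t\le n$, the ideals $J$ with

$$L_s(A,B)\subseteq J\subseteq L_t(A,B)$$

form a *window*, whose *order* is $|A|+|B|$. In terms of functions, we prescribe the value 0 on $A$ and the value 1 on $B$. Wherever monotonicity then leaves a choice, we put 0 in the first $s$ positions and 1 after position $t$.

**THEOREM 1**

Let $P$ be a weighted poset with $|w(x)|\le W$ for all $x$. The weight of any ideal of $P$ is the minimum or the maximum of $w$ over some window of order at most $4d+2$.

There are at most $(n+1)^2(2n+1)^{4d+2}$ such windows, and the list does not depend on the weights. Optimizing over a window is a maximum closure problem, which is solved by a minimum cut computation [13]. This gives the following.

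**COROLLARY 1**

If $|w(x)|\le W$ for all $x$, then all weights of ideals of $P$, and one ideal of each weight, can be computed in time $n^{O(W\log 2W)}$.

### 2.3. THE BLOCKING NUMBER

The *blocking number* $\tau(P)$ is the least size of a set that meets every ideal of positive weight. The ideals that avoid a set $Z$ are precisely the ideals of $P\setminus{\uparrow}Z$. Hence

$$\tau(P\setminus{\uparrow}Z)\ge\tau(P)-|Z|. \tag{2}$$

A nonempty family of ideals that is closed under union and intersection has a smallest member of maximum weight. We call this member its *optimum*. We will use the following standard uncrossing fact twice.

**LEMMA 1**

Let $D$ and $D'$ be the optima of families $\mathcal J$ and $\mathcal J'$. If $D\cup D'\in\mathcal J$ and $D\cap D'\in\mathcal J'$, then $D'\subseteq D$.

*Proof*

We have $w(D\cap D')=w(D')+w(D)-w(D\cup D')\ge w(D')$. The minimality of $D'$ gives $D\cap D'=D'$. □

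## 3. Weights divisible by a given modulus

No bound on the weights is needed in this section.

### 3.1. TWO LEMMAS

The first lemma is a familiar fact about subset sums.

**LEMMA 2**

Let $m\ge2$. Suppose that, for each prime $p$ dividing $m$, a list of integers has at least $m-1$ terms not divisible by $p$. Then every residue modulo $m$ is the sum of at most $m-1$ terms of the list.

*Proof*

Select terms one at a time, and let $\Sigma\subseteq\mathbb Z_m$ be the set of subset sums of those selected. We keep $|\Sigma|$ larger than the number of selected terms. If $\Sigma\ne\mathbb Z_m$, then at most $m-2$ terms have been selected. The residues $a$ with $\Sigma+a=\Sigma$ form a proper subgroup, which lies in $p\mathbb Z_m$ for some prime $p$ dividing $m$. An unselected term is not divisible by $p$, and selecting it enlarges $\Sigma$. □

The second lemma concerns a piece $K$ of a poset, of which a part $R$ has already been taken. If $R$ avoids one particular element, the residue can be changed by taking more of $K$. The loss in doing so is controlled by the gain from taking all the rest of $K$. The proof combines uncrossing in the manner of [6] with an inclusion–exclusion argument from [12].

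**LEMMA 3**

Let $K$ be a weighted poset in which every filter has weight at least $-c$, and let $p$ be a prime that does not divide $w(K)$. There is an element $z\in K$ with the following property. For every ideal $R$ with $z\notin R$, there is an ideal $Q$ such that

$$p\nmid w(Q\setminus R),\qquad w(Q\setminus R)\ge -c-\max\{0,\,w(K\setminus R)\}. \tag{3}$$

*Proof*

Call an ideal $R$ *stuck* if $p$ divides $w(Q\setminus R)$ both for $Q=K$ and for every ideal $Q$ with $w(Q)\ge w(R)$. We first claim that if $U$ is the union of a nonempty family of stuck ideals, then $p$ divides $w(K\setminus U)$.

Let $R$ be a member of the family of least weight. For $y\in U$, let $Q_y$ be the optimum among the ideals that contain $y$ and lie in $U$. Some member of the family contains $y$, so $w(Q_y)\ge w(R)$. Therefore $p$ divides $w(Q_y\setminus R)$.

By lemma 1, $y'\in Q_y$ implies $Q_{y'}\subseteq Q_y$. Partition $U$ into the classes $[y]=\{y'\in U:Q_{y'}=Q_y\}$. Then $Q_y$ is the disjoint union of $[y]$ and of classes $[y']$ with $Q_{y'}\subsetneq Q_y$. By induction on $|Q_y|$, $p$ divides every $w([y]\setminus R)$. Summing over the classes, $p$ divides $w(U\setminus R)$. It also divides $w(K\setminus R)$, and the claim follows.

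Suppose that no element belongs to all stuck ideals. Then their complements cover $K$. By the claim, every intersection of one or more of these complements has weight divisible by $p$. Inclusion–exclusion gives $p\mid w(K)$, a contradiction. We may therefore choose $z$ in all stuck ideals.

An ideal $R$ that avoids $z$ is not stuck, so $p\nmid w(Q\setminus R)$ for some ideal $Q$ with $Q=K$ or $w(Q)\ge w(R)$. If $Q=K$, then $Q\setminus R$ is a filter and has weight at least $-c$. If $w(Q)\ge w(R)$, then

$$w(Q\setminus R)\ge w(R\setminus Q)=w\big(K\setminus(Q\cap R)\big)-w(K\setminus R)\ge -c-w(K\setminus R).$$

In both cases (3) holds. □

### 3.2. THE DIVISIBILITY THEOREM

For a prime power $m$, the next theorem follows from [12], with $m-1$ in place of $14m\log_2m$.

**THEOREM 2**

Let $P$ be a weighted poset and $m$ a positive integer. If $\tau(P)>14m\log_2m$, then some ideal of $P$ has a weight that is a positive multiple of $m$.

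*Proof*

We use induction on $m$, the case $m=1$ being immediate. Let $m\ge2$ have $\omega$ distinct prime factors, and put $q=2(m-1)\omega$ and $\ell=\lceil 3m\ln m\rceil$. Since $\omega\le\log_2m$, $2\omega\le m$ and $\ell\le 3m\log_2 m$, we have

$$2q+\ell\le 7m\log_2m,\qquad (m+1)q<m^3. \tag{4}$$

Assume that no ideal has a weight that is a positive multiple of $m$.

*Step 1: merging elements into classes.* For $F\subseteq P$, let $D(F)$ be the optimum among the ideals that avoid $F$, and let $h(F)=w(D(F))$. Then $h(F)\ge0$, and $h(F)>0$ whenever $|F|<\tau(P)$. By lemma 1, $F\subseteq F'$ implies $D(F')\subseteq D(F)$.

Fix $F$ for the moment and write $C=D(F)$. Every ideal contained in $C$ has weight at most $h(F)=w(C)$, so every filter of $C$ has nonnegative weight. It follows that the weight of a union of filters of $C$ is at most the sum of their weights.

For $x\in C$, put $U_x=C\setminus D(F\cup\{x\})$. This is a filter of $C$ that contains $x$, and

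$$w(U_x)=h(F)-h(F\cup\{x\})\le h(F). \tag{5}$$

If $F'\supseteq F$ and $y\in C\setminus D(F')$, then $D(F')=D(F'\cup\{y\})\subseteq D(F\cup\{y\})$. That is,

$$U_y\subseteq C\setminus D(F'). \tag{6}$$

Write $x\preceq y$ when $y\in U_x$. This relation extends the order of $C$, and it is transitive by (6). Merge equivalent elements into classes, adding their weights, to obtain a weighted poset $\bar C$. We identify a set of classes with its union. Ideals and filters of $\bar C$ are then ideals and filters of $C$, and $U_x$ is the filter of $\bar C$ generated by the class of $x$.

By (6), every $D(F')$ with $F'\supseteq F$ is an ideal of $\bar C$. We can make it avoid any given classes by putting one element of each into $F'$. Therefore

$$\tau(\bar C)\ge\tau(P)-|F|. \tag{7}$$

*Step 2: making $h$ small.* We claim that if $h(F)>0$, then some $x$ satisfies $h(F\cup\{x\})\le(1-1/m)h(F)$.

Otherwise $w(U_x)<h(F)/m$ for all $x\in C$. Choose an inclusion-minimal filter $U$ of $\bar C$ with $w(U)\equiv w(C)\pmod m$. It has fewer than $m$ minimal classes, since any $m$ of them would include a nonempty set of total weight divisible by $m$, and this set could be removed. So $U$ is a union of fewer than $m$ sets $U_x$, and $w(U)<h(F)$. The weight of the ideal $C\setminus U$ is then a positive multiple of $m$, contrary to assumption.

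Let $\delta>0$ be the minimum of $h$ over the sets of size at most $q$. Start from a set attaining this minimum and apply the claim $\ell$ times. We obtain a set $F$ with $|F|\le q+\ell$ for which $\theta=h(F)$ satisfies $\theta\le\delta/m^3$. By (4),

$$(m+1)q\theta<\delta. \tag{8}$$

From now on, $C$, $\bar C$ and $U_x$ refer to this $F$.

*Step 3: an antichain.* We construct an antichain $Z$ of $\bar C$. For each prime $p$ dividing $m$, it will contain $2(m-1)$ classes labeled $p$, whose weights are not divisible by $p$.

Initially $Z$ is empty and all prime factors of $m$ are untreated. Call a class a *candidate* if it lies outside the filter of $\bar C$ generated by $Z$ and some untreated prime does not divide its weight. Let $Y$ be the set of minimal candidates. If some untreated prime $p$ fails to divide the weights of at least $2(m-1)$ members of $Y$, add that many of them to $Z$ with label $p$, declare $p$ treated, and repeat.

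A class chosen later does not lie above one chosen earlier, by the definition of a candidate. Nor does it lie below, because it was already a candidate in the earlier round. Thus $Z$ remains an antichain.

Suppose that the process stops while a prime $p$ is untreated. Then $|Z\cup Y|\le q$. Delete from $\bar C$ the filter generated by $Z\cup Y$. This removes all candidates, so every remaining class has weight divisible by $p$. By (2), (4) and (7), the remaining poset has blocking number at least

$$\tau(P)-2q-\ell>7m\log_2m\ge 14(m/p)\log_2(m/p).$$

Divide its weights by $p$ and apply the induction hypothesis with modulus $m/p$. This yields an ideal of $P$ whose weight is a positive multiple of $m$, contrary to assumption.

The process therefore treats every prime. Let $x_1,\dots,x_q$ represent the chosen classes, and let $p_1,\dots,p_q$ be their labels.

*Step 4: disjoint pieces.* For each $r\ge1$, the elements lying in at least $r$ of $U_{x_1},\dots,U_{x_q}$ form a filter of $\bar C$. The weights of these filters are nonnegative and add up to $\sum_i w(U_{x_i})\le q\theta$. In particular, the filter $H$ obtained for $r=2$ satisfies $w(H)\le q\theta$.

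Since $Z$ is an antichain, the class of $x_i$ lies in $U_{x_i}\setminus H$. Among the classes in $U_{x_i}\setminus H$ whose weight is not divisible by $p_i$, choose a maximal one, and let $y_i$ represent it. Put

$$K_i=U_{y_i}\setminus H,\qquad C_0=C\setminus\Big(H\cup\bigcup_iK_i\Big).$$

The sets $K_i\subseteq U_{x_i}\setminus H$ are pairwise disjoint. Exactly one class in $K_i$ has a weight not divisible by $p_i$, so $p_i\nmid w(K_i)$. The set $C\setminus C_0$ is the union of the filters $H,U_{y_1},\dots,U_{y_q}$. Hence $C_0$ is an ideal, and

$$w(C_0)\ge\theta-2q\theta. \tag{9}$$

Give $K_i$ the order of $P$. Since $H\cup K_i=H\cup U_{y_i}$ is a filter of $C$, so is $H\cup V$ for every filter $V$ of $K_i$. This has two consequences:

(a) every filter of $K_i$ has weight at least $-q\theta$;

(b) if $Q_i$ is an ideal of $K_i$ for each $i$, then $C_0\cup\bigcup_iQ_i$ is an ideal of $P$.

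*Step 5: correcting the residue.* By (a), lemma 3 applies to each $K_i$ with $c=q\theta$ and $p=p_i$. Let $z_i$ be the element it provides. The ideal $D=D(\{z_1,\dots,z_q\})$ has weight at least $\delta$. Put $S=D\cup C_0$. From (9) and $w(D\cap C_0)\le\theta$ we get

$$w(S)\ge\delta-2q\theta.$$

Let $R_i=D\cap K_i$ and $g_i=\max\{0,w(K_i\setminus R_i)\}$. The set $R_i$ is an ideal of $K_i$ that avoids $z_i$. By (b), we may make either of the following additions to $S$, independently for different $i$.

(i) Add all of $K_i$ if $g_i>0$, and nothing otherwise. This raises the weight by $g_i$.

(ii) Add the ideal that lemma 3 supplies for $R_i$. This changes the weight by an amount that is at least $-q\theta-g_i$ and is not divisible by $p_i$.

For each prime, make addition (i) for the $m-1$ indices with that label that have the largest $g_i$. The other $m-1$ indices of each label remain available. By lemma 2, at most $m-1$ additions of type (ii) at available indices make the total weight divisible by $m$. The sum of $g_i$ over all available indices is no more than the amount already gained. The final weight is therefore at least

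$$\delta-2q\theta-(m-1)q\theta,$$

which is positive by (8). This contradiction completes the proof. □

## 4. Ideals of equal weight

We now use the bound on the weights to pass from congruences to equations.

### 4.1. SMALL MULTIPLES

The multiple found in theorem 2 may be very large. We reduce it by walking to it from the empty ideal, with a few elements held in reserve to correct the residue along the way. Related uses of freely addable elements appear in [3] and [10].

**LEMMA 4**

Suppose that $|w(x)|\le W$ on $P$, that $\tau(P)>d$, and that $1\le m\le W$. Then $P$ has an ideal of weight $jm$ for some $j\in\{1,\dots,W\}$.

*Proof*

Scan $v_1,\dots,v_n$ in order. Maintain the set $\Sigma\subseteq\mathbb Z_m$ of subset sums of the weights of the elements reserved so far; initially $\Sigma=\{0\}$. If the current element $v$ lies above a reserved element, discard it. Otherwise *accept* it if $\Sigma+w(v)=\Sigma$, and *reserve* it if not. Let $T_t$, $Z_t$ and $\Sigma_t$ be the accepted set, the reserved set and the value of $\Sigma$ after $t$ steps.

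Each reservation enlarges $\Sigma$, so $|Z_n|\le m-1$. Every element strictly below a member of $T_t\cup Z_t$ belongs to $T_t$. Hence $T_t\cup Y$ is an ideal for all $Y\subseteq Z_t$. Moreover $T_n=P\setminus{\uparrow}Z_n$, and (2) gives $\tau(T_n)>14m\log_2m$. By theorem 2, there is an ideal $J\subseteq T_n$ whose weight is a positive multiple of $m$.

Consider the sequence of ideals

$$\emptyset=T_0,\ T_1,\ \dots,\ T_n=J\cup T_n,\ J\cup T_{n-1},\ \dots,\ J\cup T_0=J. \tag{10}$$

Consecutive terms differ in at most one element.

The residues $a$ with $\Sigma_t+a=\Sigma_t$ form a subgroup $G_t$, which is contained in $\Sigma_t$ because $0\in\Sigma_t$. These subgroups grow with $t$, so the weight of each element of $T_t$ lies in $G_t$. Since $m$ divides $w(J)$, both $w(T_t)$ and $w(J\cup T_t)$ lie in $G_t$, and their negatives lie in $\Sigma_t$. We can thus add a subset of $Z_t$ to each term of (10) with index $t$ so as to make its weight divisible by $m$. The two end terms are unchanged.

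Consecutive corrected ideals differ in at most $1+|Z_n|\le m$ elements, so their weights differ by at most $mW$. The weights begin at 0 and end at $w(J)>0$. The first positive weight is the required multiple. □

### 4.2. MULTIPLES AS SUBSET SUMS

Lemma 4 does not let us choose $j$. To match its output, we need a modulus whose first $W$ multiples are all available in a second poset.

We use a theorem of Scherk [14]. Let $A$ and $B$ be finite subsets of an abelian group that both contain 0, and suppose that $a+b=0$ with $a\in A$, $b\in B$ only for $a=b=0$. Then $|A+B|\ge|A|+|B|-1$. Its use below to find short zero sums is standard.

**LEMMA 5**

Any list of at least $5W\log_2(2W)$ integers from $\{1,\dots,W\}$ has a term $a$ such that $a,2a,\dots,Wa$ are all sums of sublists.

*Proof*

Some interval $[2^i,2^{i+1})$ contains at least $5W$ terms. Keep only these. Let $a$ be the most frequent value and $\mu\ge5$ its multiplicity. All terms lie strictly between $a/2$ and $2a$, and distinct values are distinct modulo $a$.

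Call a nonempty collection of at most $\mu/2$ terms a *block* if its sum is divisible by $a$. We claim that any $3a$ terms different from $a$ contain a block. Let $B_r$ be the set of residues modulo $a$ that occur at least $r$ times among them. These sets do not contain 0, they decrease with $r$, and $|B_1|+\dots+|B_\mu|=3a$. With $b=\lfloor\mu/2\rfloor\ge\mu/3$, we therefore have $|B_1|+\dots+|B_b|\ge a$. If there were no block, repeated use of Scherk's theorem would give

$$\big|(B_1\cup\{0\})+\dots+(B_b\cup\{0\})\big|\ge 1+a,$$

which is impossible in $\mathbb Z_a$.

Remove disjoint blocks from the terms different from $a$ until fewer than $3a$ of these terms are left. The blocks and the $\mu$ copies of $a$ comprise more than $2W$ terms, so their total exceeds $Wa$. Each block has sum less than $\mu a$. Every multiple of $a$ up to the total is therefore the sum of an initial sequence of the blocks and at most $\mu$ copies of $a$. □

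### 4.3. A COMMON WEIGHT

**THEOREM 3**

Let $P_1$ and $P_2$ be weighted posets whose weights are at most $W$ in absolute value. If $\tau(P_1)>d$ and $\tau(P_2)>d$, then $P_1$ and $P_2$ have ideals of the same nonzero weight.

*Proof*

Let $O_i$ be the largest ideal of $P_i$ whose elements all have weight zero, and let $M_i$ be the set of minimal elements of $P_i\setminus O_i$. The elements of $M_i$ have nonzero weights, and $O_i$ together with any subset of $M_i$ is an ideal. Every ideal of positive weight meets $M_i$, so $|M_i|>d$.

At least $7W\log_2(2W)$ elements of $M_i$ thus have weights of a common sign $\sigma_i\in\{1,-1\}$. By lemma 5, there is an $a_i\in\{1,\dots,W\}$ such that $P_i$ has ideals of all the weights $\sigma_ija_i$, $j=1,\dots,W$.

If $\sigma_1=\sigma_2=-1$, both posets have an ideal of weight $-a_1a_2$. Otherwise we may assume that $\sigma_1=1$. Lemma 4, applied to $P_2$ with $m=a_1$, gives an ideal of weight $ja_1$ with $1\le j\le W$. This weight also occurs in $P_1$. □

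## 5. Finding all error counts

### 5.1. PROOF OF THEOREM 1

Let $k$ be the weight of some ideal. Among the ideals of weight $k$, let $I$ be the one whose incidence vector, in the order $v_1,\dots,v_n$, is lexicographically largest. For $0\le t\le n$, define two weighted posets:

- $E_t=L_t\setminus I$, with the order of $P$;
- $E'_t=I\setminus L_t$, with the reverse order.

If $S$ is an ideal of $E_t$ and $R$ is an ideal of $E'_t$, then $(I\setminus R)\cup S$ is an ideal of $P$. Indeed, $R$ is a filter of $I$. Also, an element below a member of $S$ belongs to $L_t$, and hence to $S$ or to $I\setminus R$.

If $w(S)=w(R)\ne0$, this new ideal has weight $k$. It is lexicographically larger than $I$, because $S$ is nonempty and precedes $R$. So no such pair $S,R$ exists.

For $\sigma\in\{1,-1\}$, let $\tau_\sigma$ denote the blocking number with respect to the weights $\sigma w$. Theorem 3 shows that, for every $t$ and $\sigma$,

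$$\tau_\sigma(E_t)\le d\quad\text{or}\quad\tau_\sigma(E'_t)\le d. \tag{11}$$

Let $t_\sigma$ be the least $t$ with $\tau_\sigma(E'_t)\le d$. It exists because $E'_n$ is empty. We claim that $\tau_\sigma(E_{t_\sigma})\le d+1$. This is clear if $t_\sigma=0$. Otherwise (11) gives $\tau_\sigma(E_{t_\sigma-1})\le d$, and each ideal of $E_{t_\sigma}$ either contains $v_{t_\sigma}$ or is an ideal of $E_{t_\sigma-1}$.

Take smallest blocking sets of $E'_{t_\sigma}$ for the two signs, and let $A\subseteq I$ be their union. Define $B\subseteq P\setminus I$ in the same way from the posets $E_{t_\sigma}$. Then $|A|+|B|\le4d+2$. Every ideal $J$ of $P$ that contains $A$ and avoids $B$ satisfies

$$J\setminus I\subseteq L_{t_\sigma}\ \Longrightarrow\ \sigma w(J\setminus I)\le0, \tag{12}$$

$$(I\setminus J)\cap L_{t_\sigma}=\emptyset\ \Longrightarrow\ \sigma w(I\setminus J)\le0. \tag{13}$$

This is because $J\setminus I$ in (12) is an ideal of $E_{t_\sigma}$ that avoids $B$, and $I\setminus J$ in (13) is an ideal of $E'_{t_\sigma}$ that avoids $A$.

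Replacing $w$ by $-w$ exchanges $t_1$ with $t_{-1}$ and minima with maxima. We may therefore assume that $s=t_1$ and $t=t_{-1}$ satisfy $s\le t$. We show that $k$ is the minimum weight in the window from $L_s(A,B)$ to $L_t(A,B)$.

Since ${\downarrow}A\subseteq I$ and ${\uparrow}B\cap I=\emptyset$, every member of the window contains $A$ and avoids $B$. For the same reason, for every $r$,

$$L_r(A,B)\setminus I\subseteq L_r,\qquad \big(I\setminus L_r(A,B)\big)\cap L_r=\emptyset. \tag{14}$$

Let $J$ belong to the window. By (14), $J\setminus I\subseteq L_t$, and $I\setminus J$ is disjoint from $L_s$. Now (12) with $\sigma=-1$ and (13) with $\sigma=1$ give

$$w(J)=k+w(J\setminus I)-w(I\setminus J)\ge k.$$

On the other hand, the window contains $J^*=(I\cup L_s(A,B))\cap L_t(A,B)$. For this ideal,

$$J^*\setminus I=L_s(A,B)\setminus I,\qquad I\setminus J^*=I\setminus L_t(A,B).$$

By (14), we may apply (12) with $\sigma=1$ and (13) with $\sigma=-1$, which give $w(J^*)\le k$. The minimum over the window is therefore $k$. □

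### 5.2. CONSEQUENCES FOR REGRESSION

Corollary 1 and (1) yield the following.

**COROLLARY 2**

Suppose that $|t^1(x)-t^0(x)|\le W$ at each of the $n$ observed points. Then all values of $e(f)$ on monotone functions, and a function for each value, can be computed in time $n^{O(W\log2W)}$. In particular, this gives $\hat f_3$ for every $\rho$ for which it exists.

The statistical role of $\hat f_3$ should be stated with some care. For a fixed error probability the likelihood is monotone in $e(f)$. A restriction on that probability alone therefore still leaves $\hat f_1$ or $\hat f_2$ optimal. The fit $\hat f_3$ is relevant when the observed error rate $e(f)/N$ is itself required to be at most $\rho$. Corollary 2 handles this, and any other efficiently computable constraint or objective that depends only on $e(f)$.

The result extends to ordered outcomes $0,1,\dots,r$ with counts $t^j(x)$. Order $X\times\{1,\dots,r\}$ by putting $(x,j)\le(x',j')$ when $x\le x'$ and $j\ge j'$. Monotone functions correspond to the ideals $\{(x,j):f(x)<j\}$. If $(x,j)$ has weight $t^j(x)-t^{j-1}(x)$, the number of misclassified observations is a constant plus the weight of this ideal. When each point is observed at most $W$ times, all attainable counts are thus found in time $(rn)^{O(W\log2W)}$.

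## 6. Limits of the result

### 6.1. DEPENDENCE ON THE NUMBER OF OBSERVATIONS PER POINT

We use the following result of Chen, Huang, Kanj and Xia [4]. Under the exponential time hypothesis, there is no computable $\phi$ for which the existence of a $k$-clique in a graph with $\nu$ vertices can be decided in time $\phi(k)\nu^{o(k)}$. Our reduction adapts the classical encoding of cliques by precedence constraints (see [9]).

**THEOREM 4**

It is NP-complete to decide whether some monotone boolean function errs on exactly half of a given list of observations. Under the exponential time hypothesis, this cannot be decided in time $\phi(W)n^{o(W)}$ for any computable $\phi$, where $W$ is the largest number of observations at a point. The same hardness and lower bound apply to computing $\hat f_3$ with $\rho=1/2$.

*Proof*

Membership in NP is clear. Consider an instance of the $k$-clique problem with $k\ge2$, $\nu$ vertices and $r$ edges. We may assume that $r\ge\binom k2$ and, after adding isolated vertices, that $\nu\ge2k+1$. Put $W=k+1$, and build a poset $P$ with the following elements:

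- one element of weight 1 for each vertex;
- $r$ private elements of weight $W$ below each vertex element;
- one element of weight $-W$ for each edge, above the elements of its two ends.

Let $T=k+W\big(kr-\binom k2\big)>0$. The edges of a $k$-clique generate an ideal of weight $T$.

Conversely, an ideal with $s$ vertex elements, $u$ private elements and $j$ edge elements has weight $s+W(u-j)$, where $u\ge sr$ and $j\le r$. Suppose that this equals $T$. Then $s\equiv k\pmod W$, so $s\ge k$. If $s>k$, the weight is at least $s+Wkr>T$. Hence $s=k$ and $j=u-kr+\binom k2\ge\binom k2$, and the $k$ vertices form a clique.

We have $w(P)=\nu+Wr(\nu-1)>2T$. Put a chain of $b=w(P)-2T$ elements of weight 1 below all of $P$. Half of the new total weight is $T+b$. An ideal of this weight must contain the whole chain, and so one exists exactly when the graph has a $k$-clique.

Represent each element $x$ by the incidence vector of ${\downarrow}\{x\}$. This embeds the poset in a boolean cube. Give $x$ a total of $|w(x)|$ observations, all with outcome 1 if $w(x)>0$ and all with outcome 0 otherwise. By (1), $e(f)=N/2$ exactly when $f^{-1}(0)$ has half of the total weight. The data have size polynomial in $\nu$, and $W=k+1$, which proves the first two assertions.

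Finally, $\hat f_3$ exists for $\rho=1/2$, since one of the constant functions is feasible. It makes $N/2$ errors exactly when some monotone function does. □

### 6.2. ASYMMETRIC ERRORS

The asymmetric model of [2] counts separately the errors $e_0(f)$ made where $f=0$ and the errors $e_1(f)$ made where $f=1$. Prescribing both counts is NP-complete even with one observation per point, by the classical clique encoding.

Given a graph with $r$ edges, observe outcome 1 at the unit vector of each vertex, and outcome 0 at the incidence vector of each edge. A monotone $f$ has $e_0(f)=k$ and $e_1(f)=r-\binom k2$ exactly when its zeros are the vertices and edges of a $k$-clique. Unless P = NP, corollary 2 therefore does not extend from one error count to two.

### 6.3. PRACTICAL CONSIDERATIONS

We have not tried to optimize the constant in $d$, and enumerating all windows of order $4d+2$ is not practical. Windows of small order can still be tried first, since every value they produce is attained. The full bound is needed only to certify that a count does not occur. We leave open whether windows of order $O(W)$ always suffice, which would close the logarithmic gap between corollary 2 and theorem 4.
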